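# Matching Full-Communication Training of Graph Neural Networks Takes Quadratically Many Bits in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a Graph Neural Network (GNN) on a partitioned graph requires an exchange of boundary activations at every step. Variable compression sends few bits early and more bits later, and it is known to reach approximately stationary points. We ask what it costs to guarantee the training loss that full communication reaches. Consider two machines, $n$ boundary activations, $O(\log nT)$ coefficients, and $T$ steps of exact gradient descent with a fixed step size $\eta\le1/3$. Assume that, near the trajectory, the curvature lies between $-1$ and $1/\eta$ and backpropagation is polynomially stable. When $n,T\gg\log nT$, we prove that matching the final loss up to a small absolute constant costs $(1+o(1))\,nT^2\log_2(1+\eta)$ bits in the worst case. The lower bound holds for every randomized interactive protocol, already for a three-layer GNN with a smoothed ReLU and the squared loss on a forest with signed edge weights. It is attained by a schedule whose precision *falls* linearly with time. With memoryless compressors, any schedule whose precision never falls costs twice as much, and to leading order gains nothing over a fixed rate.

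## I. Introduction

Graph Neural Networks (GNNs) alternate graph convolutions with point-wise non-linearities. When the graph is divided among machines, each gradient evaluation sends activations across the cut and sends errors back. The model is typically small and the boundary large, so these messages dominate the communication.

Cerviño, Turja, Mostafa, Himayat and Ribeiro [1] proposed to compress the messages at a variable rate. Their algorithm, VARCO, compresses heavily at first and less as training proceeds. Their analysis shows that fixed compression reaches a neighborhood of stationarity, and that the neighborhood disappears as the compression error decreases to zero. Their stated goal is stronger: a solution equivalent to that of full communication, for every partition, at a fraction of the cost. Their experiments support this on two benchmarks.

Stationarity and equivalence are different guarantees, because a non-convex risk has stationary points of very different quality. In this paper we determine the worst-case price of the stronger one. We use a weak notion of equivalence. The machines may run any protocol and return any model, as long as its training loss is nearly as small as the loss of full communication.

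Two observations lead to the answer. First, negative curvature amplifies an error for the rest of the run, so the earliest messages can be the most sensitive. Second, the data can be arranged so that the machines cannot locate a good model without the information in those messages.

Our results concern two machines and the class of problems described in the abstract, defined precisely in Section II.

1. We prove a lower bound for all protocols that matches a simple quantizer, including the leading constant. For fixed $\eta$ and $n,T\gg\log nT$, the optimal cost is $(1+o(1))\,nT^2\log_2(1+\eta)$ bits.
2. For memoryless compressors we prove a lower bound at each step. In the same regime, schedules in the direction of VARCO cost at least twice the optimum, which is what a fixed rate costs.
3. We show that the obstruction persists at ordinary word lengths. If also $n\gg T\log nT$, there are problems on which 32-bit boundary messages suffice and no protocol saves more than a fraction $1/32+o(1)$ of their cost.

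## Related work

**Compressed Activations.** Besides [1], convergence guarantees are known for quantized boundary messages [2], stale messages [3], compressed activation differences [4] and federated GNNs [5]. These are upper bounds for particular algorithms. Our lower bound allows all of these devices, as well as sampling, caching and sending raw features.

**Precision Schedules.** Yan et al. [6] and Van Dessel and Glineur [7] allocate precision over time by optimizing a convergence bound. Our upper bound is an error-propagation calculation of the same kind, and the contribution here is the matching converse. Experiments show that early compression or low precision can cause lasting damage [8], [9], and that early training is highly sensitive to perturbations [10]. The divergence measured in [10] does not grow exponentially, whereas it does in our worst-case instances.

**Communication Lower Bounds.** Bit lower bounds for convex optimization go back to Tsitsiklis and Luo [11]; see [12], [13] for recent results. Huang et al. [14] bound the number of rounds needed for non-convex stationarity in a restricted class of compressed algorithms. In these works the messages scale with the model dimension, which is only logarithmic here. Ahn et al. [15] study reproducibility of convex optimization under inexact oracles. We know of no earlier tight bound, over all protocols, on the bits needed to match the loss of non-convex gradient descent.

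**Proof Techniques.** We use the spectral discrepancy argument for inner products [16] and the lower bound for unique set disjointness [17], [18]. Designing a network so that gradient descent carries out a prescribed computation is an idea used by Abbe and Sandon [19].

## II. Learning Graph Neural Networks on Two Machines

Let $S$ be the symmetric weighted adjacency matrix of a graph, and let $X_0$ hold the node features. We consider the message-passing GNN

$$X_l=\rho\big(X_{l-1}H_{l,0}+SX_{l-1}H_{l,1}\big),\tag{1}$$

which is the architecture of [1] with two filter taps. We collect all coefficients in $\mathcal H\in\mathbb R^d$ and write $\Phi_i(\mathcal H)$ for the output at node $i$. The empirical risk is $R(\mathcal H)=\sum_i\ell(y_i,\Phi_i(\mathcal H))$, summed over the training nodes. Training with full communication means

$$\mathcal H_{t+1}=\mathcal H_t-\eta\nabla R(\mathcal H_t),\qquad t=0,\dots,T-1.\tag{GD}$$

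The nodes are divided between two machines. One gradient evaluation sends $n$ activations across the cut, $n$ errors back, and the two partial gradients, for a total of $2n+2d$ real numbers. We do not count entries that are identically zero or have no effect on the gradient.

**Definition 1.** In a *protocol*, each machine knows the whole problem except the features of the other machine's nodes. The machines have shared randomness and unlimited computation. They exchange binary messages, and one of them outputs some $\widehat{\mathcal H}\in\mathbb R^d$. The *cost* is the largest number of bits exchanged. The protocol is *$\delta$-accurate* on a family of problems if, on each of them,

$$\mathbb P\big[R(\widehat{\mathcal H})\le R(\mathcal H_T)+\delta\big]\ge2/3.$$

Let $\Gamma\ge1$ and $\eta\le1$. We make two assumptions on a convex set $\Omega$ that contains the ball of radius $1/\Gamma$ around each of $\mathcal H_0,\dots,\mathcal H_T$.

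**Assumption 1.** On $\Omega$, the gradient of $R$ is Lipschitz, and $-I\preceq\nabla^2R\preceq\eta^{-1}I$ almost everywhere.

**Assumption 2.** On $\Omega$ we have $\|\nabla R\|\le\Gamma$. If every transmitted number is altered by at most $e\le1/\Gamma$, then all numbers sent lie in $[-\Gamma,\Gamma]$, and the computed gradient is within $\Gamma e$ of $\nabla R$.

Assumption 1 is the usual step-size condition, with the loss scaled so that the negative curvature is at most one in magnitude. Assumption 2 is mild, since $\Gamma$ enters only through its logarithm.

Logarithms are in base two, and we put $\Lambda=\log(1+\eta)$. For a sufficiently large absolute constant $C$, let $\mathcal P(n,T,\eta)$ be the class of problems that satisfy both assumptions with $\Gamma=(nT)^C$ and have $d\le C\log nT$.

## III. Distributed Training with Falling Precision

An error made at step $t$ grows by a factor of at most $(1+\eta)^{T-t}$. Algorithm 1 chooses its precision to offset this growth.

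> **Algorithm 1: Gradient descent with falling precision**
>
> Both machines start from $\mathcal H_0$. For $t=0,\dots,T-1$:
>
> 1. Set $e_t=\delta\,\Gamma^{-2}T^{-1}(1+\eta)^{t-T}$.
> 2. Run the forward and backward passes and exchange the partial gradients. Round every transmitted number toward zero to a multiple of $e_t$.
> 3. Take a step of size $\eta$ using the sum of the two rounded partial gradients.
>
> Return the last iterate.

**Proposition 1 (Upper Bound).** *Under Assumptions 1 and 2, for $0<\delta\le1$, Algorithm 1 is $\delta$-accurate. At step $t$ it uses at most $(T-t)\Lambda+\log(\Gamma^3T/\delta)+3$ bits per number.*

*Proof.* See Appendix A. ∎

The word length drops by $\Lambda$ bits per step, and the total is quadratic in $T$. We show next that no protocol does better in the worst case.

## IV. The Limits of Variable Compression

### A. A Lower Bound for Every Protocol

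Let $n\ge1$, $T\ge2$ and $0<\eta\le1/3$. A *profile* is a nonzero sequence of integers $b_0,\dots,b_{T-1}\ge0$ such that

$$b_t\le(T-t)\Lambda-C\log nT\qquad\text{whenever }b_t>0.\tag{2}$$

Let $\mathcal T=\{t:b_t>0\}$ be the set of *active* steps.

**Proposition 2 (Lower Bound).** *For every profile $b$ there is a family $\mathcal F(b)\subseteq\mathcal P(n,T,\eta)$ on which every $10^{-6}$-accurate protocol has cost at least*

$$2n\sum_t b_t-C|\mathcal T|\,\eta T\log nT.$$

*The problems in $\mathcal F(b)$ differ only in their node features. The GNN has three layers of width one and a fixed convex non-linearity, which is 1-Lipschitz and has a 1-Lipschitz derivative. All coefficients are trained, and the loss is a multiple of the squared error. The graph is a forest with signed weights and $n$ cut edges, with $\|S\|\le1$ and $\|X_0\|_F\le1$. The number of nodes and the initial coefficients are at most polynomial in $nT$.*

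*Proof.* See Appendices B to D. ∎

The construction has three parts. One coefficient advances at constant speed and acts as a *clock*, which selects fresh boundary activations at each active step. A block $u$ of coefficients sits near a *saddle*. At step $t$ it is pushed by inner products of the two machines' data, and the saddle magnifies the push enough for $b_t$ bits of every message to matter. Finally, a *lock* keeps the risk high unless the model identifies one hidden direction. Gradient descent leaves the saddle in that direction. A protocol must either recover the sum of the pushes or search for the direction, and searching is more expensive.

**Corollary 1 (Optimal Cost).** *Fix $\eta\in(0,1/3]$ and let $\min(n,T)/\log nT\to\infty$. The least cost of a $10^{-6}$-accurate protocol on $\mathcal P(n,T,\eta)$ is*

$$(1+o(1))\,nT^2\log(1+\eta).$$

*Proof.* The largest profile has $\sum_tb_t\ge\Lambda T^2/2-O(T\log nT)$, so Proposition 2 gives the lower bound. Proposition 1 gives the upper bound, since $2n+2d=(2+o(1))n$. ∎

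### B. Schedulers

A *memoryless scheme* with budgets $B_0,\dots,B_{T-1}$ runs (GD) with compressed boundary messages and returns the last iterate. At step $t$ it spends at most $B_t$ bits on these messages. Each vector $x$ of activations or errors is replaced by a vector $\tilde x$ decoded from that step's bits and the shared randomness. We require $\|\tilde x\|_\infty\le nT\|x\|_\infty$. The partial gradients are exchanged exactly and are not charged.

This covers top-$k$ sparsification, norm-scaled quantization, and the random masks of VARCO with words of any finite length. A decreasing compression ratio corresponds to nondecreasing budgets.

**Proposition 3 (Lower Bound at Each Step).** *Let $\eta\le1/3$. A memoryless scheme that is $10^{-6}$-accurate on $\mathcal P(n,T,\eta)$ satisfies, for every $t$,*

$$B_t\ge2n(T-t)\Lambda-O\big((n+T)\log nT\big).$$

*In the regime of Corollary 1, nondecreasing budgets therefore total at least $TB_0\ge(2-o(1))\,nT^2\Lambda$.*

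*Proof.* See Appendix E. ∎

Running Algorithm 1 at its initial precision throughout costs $(2+o(1))\,nT^2\Lambda$. For this guarantee, a decreasing compression ratio thus has no leading-order advantage over a fixed one, while an increasing ratio halves the cost.

### C. Finite Word Lengths

The worst case in Corollary 1 needs words of $\Theta(T)$ bits. Smaller profiles give problems that need only short words and still cannot be compressed.

**Proposition 4 (Tightness for Every Profile).** *On $\mathcal F(b)$, gradient descent remains $10^{-6}$-accurate when each active step uses fixed-point words of $b_t$ bits for activations and $b_t+1$ bits for errors, with scale factors known to both machines. The other steps need no boundary messages, and the partial gradients need $O(\eta T^2\log nT)$ bits in total.*

*Proof.* See Appendix E. ∎

For example, fix $\eta$, let $T\gg\log nT$ and $n\gg T\log nT$, and take $b_t=31$ wherever (2) allows. Sending 32-bit boundary messages at every step succeeds and costs $(64+o(1))nT$ bits. By Proposition 2, every accurate protocol needs $(62-o(1))nT$ bits.

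## V. Conclusion

We determined, to leading order, the worst-case number of bits that two machines need to match the training loss of full-communication gradient descent. Under Assumptions 1 and 2 the optimal precision falls linearly with time. In this class, the stationarity guarantee of [1] cannot be strengthened to equal loss while keeping a leading-order saving over fixed compression.

These results do not contradict the experiments of [1]. Our instances are tuned to their initialization and stay near a saddle for most of the run. Their step size is matched to the true curvature of the risk, and exceeds the step size that [1] derives from filter norms. A theorem explaining the observed savings will need further assumptions on the data or the trajectory.

## Appendix

### A. Proof of Proposition 1

By Assumption 1, the map $\mathcal H\mapsto\mathcal H-\eta\nabla R(\mathcal H)$ is $(1+\eta)$-Lipschitz on $\Omega$. Let $\Delta_t$ be the distance between the iterates of Algorithm 1 and (GD). While $\Delta_t\le1/\Gamma$, Assumption 2 gives $\Delta_{t+1}\le(1+\eta)\Delta_t+\eta\Gamma e_t$. By induction,

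$$\Delta_t\le\frac tT\,\frac\delta\Gamma\,(1+\eta)^{t-T}\le\frac1\Gamma .$$

The final risks therefore differ by at most $\Gamma\Delta_T\le\delta$. A rounded number takes at most $2\Gamma/e_t+1$ values, which gives the word length. ∎

### B. The Hard Instances

**Conventions.** The loss is $\ell(y,y')=(y-y')^2/(2+2/T)$. We move the factor $1+1/T$ into the step size. From now on, $R$ is half the sum of squared residuals, $\eta$ stands for the original $\eta/(1+1/T)$, and $\lambda=1+\eta$. Then:

- $(T-t)\log\lambda$ differs from $(T-t)\Lambda$ by less than one;
- Assumption 1 follows from $-(1+1/T)I\preceq\nabla^2R\preceq3I$;
- an accurate output satisfies $R(\widehat{\mathcal H})\le R(\mathcal H_T)+1.5\cdot10^{-6}$.

Since a profile is nonzero, (2) implies $\eta T\ge\log nT\ge1$. *Polynomial* means at most $(nT)^{O(1)}$, and all implied constants are absolute.

**Parameters.** Let $M$ be a sufficiently large constant power of $nT$, and let $k=\lceil1600\ln M\rceil$. Fix unit vectors $v_1,\dots,v_M\in\mathbb R^k$ with pairwise inner products at most $1/20$. They exist because, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $e^{-k/800}\le M^{-2}$. With $c_0$ a small absolute constant, put

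$$\gamma=10^{-13},\quad\sigma=c_04^{-k},\quad Z=300T^2k^{3/2}/\sigma,\quad P=7n\sqrt k,\quad K=2P+8.$$

Next choose $\varepsilon,\kappa,\vartheta,1/D$, in this order. Each is a negative constant power of $nT$, sufficiently small in terms of the preceding quantities. Put $\nu=\eta\varepsilon^3$. The constant $C$ is chosen last.

**The network.** The input width is $k+2$ and the three layers have width one, so $d=2k+8$. The non-linearity is a shifted and smoothed ReLU:

$$\rho(x)=\begin{cases}x,&x\ge0,\\ x+x^2/2,&-1\le x\le0,\\ -1/2,&x\le-1.\end{cases}$$

Write $H_{1,1}=w=(w_0,s,u)$ with $u\in\mathbb R^k$, and write $H_{2,1}=h_2$ and $H_{3,1}=h_3$. Initially $w_0=h_2=h_3=D$ and all other coefficients vanish. Let $\bar w_0=w_0/D$, $\bar h_l=h_l/D$ and $G=\bar h_2\bar h_3\bar w_0^2$. We take

$$\Omega=\{\|u\|\le1.05,\ |s|\le1,\ \max(|w_0-D|,|h_2-D|,|h_3-D|)\le1\}.$$

**Trees that compute splines.** A *spline* is a function $f(s,u)=\frac12\sum_jc_j(L_j(s,u))_+^2$, where the $L_j$ are affine and $\sum_jc_jL_j\equiv0$. Let $\tilde L_j(w)$ be the linear function obtained by multiplying the constant term of $L_j$ by $\bar w_0$. Define

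$$\tilde f(w)=\vartheta^{-2}\sum_jc_j\,\rho(-\vartheta\tilde L_j(w)).$$

Our splines have polynomially many terms, with polynomially bounded coefficients. Since $\rho(-x)=-x+x_+^2/2$ for $x\le1$, a small $\vartheta$ gives

$$\tilde f(w)=\bar w_0^2\,f(s/\bar w_0,u/\bar w_0)\qquad\text{on }\Omega.\tag{3}$$

The tree of $f$ has a *hub*, joined to one inner node per term by an edge of weight $c_j/(\vartheta^2D)$. Inner node $j$ is joined by an edge of weight $1/2$ to a leaf, whose feature vector $x_j$ satisfies $\langle x_j,w\rangle=-2\vartheta\tilde L_j(w)$. Each hub is joined to one training node by an edge of weight $1/D$. Only these leaves have nonzero features. A small $\vartheta$ gives $\|X_0\|_F\le1$. The leaf edges form a matching, so a large $D$ gives $\|S\|\le1$.

After layer one, inner node $j$ holds $\rho(-\vartheta\tilde L_j)$, and hubs and training nodes hold zero. After layer two, the hub holds $\rho(\bar h_2\tilde f)$, and training nodes still hold zero. Hence, for every $\mathcal H$, a training node outputs

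$$\Phi=\rho\Big(\bar h_3\sum_{\text{its hubs}}\rho\big(\bar h_2\tilde f(w)\big)\Big).\tag{4}$$

On $\Omega$, wherever its splines are nonnegative, this equals $G\sum f(s/\bar w_0,u/\bar w_0)$.

For affine $L$, the functions $L^2$, $\chi(L)$ and $\psi(L)$ are splines, where

$$\chi(x)=\tfrac12\big[(x+1)_+^2-2x_+^2+(x-1)_+^2\big],$$

$$\psi(x)=\tfrac12\big[(x+4)_+^2-(x+3)_+^2-(x-3)_+^2+(x-4)_+^2\big].$$

The function $\chi$ equals $0$ for $x\le-1$ and $1$ for $x\ge1$, with $0\le\chi'\le1$ and $|\chi''|\le1$. The function $\psi$ has slope $1$ on $[-3,3]$ and slope $0$ outside $[-4,4]$. Put $\chi_m(u)=\chi(20\langle v_m,u\rangle-17)$ and $\chi_I=\sum_{m\in I}\chi_m$.

For numbers $a_t\in[1,2]$ and vectors $x_t$ with $\|x_t\|\le P$, define the *table*

$$\mathrm{tab}[a,x](s,u)=\kappa\sum_{t\in\mathcal T}\Big[\psi\big(K(s/\nu-t)+a_t+\langle x_t,u\rangle\big)-\psi\big(K(s/\nu-t)\big)\Big].$$

Suppose that $t$ is an integer, $|s/\nu-t|<1/(2K)$ and $\|u\|\le2$. Every term with an index other than $t$ vanishes, because both of its arguments lie on the same side of $[-4,4]$. So the table is zero if $t\notin\mathcal T$. If $t\in\mathcal T$, it equals $\kappa(a_t+\langle x_t,u\rangle)$ for $u$ near zero.

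**Private data.** Let $Q_t=\{1+j2^{-b_t}:0\le j<2^{b_t}\}$. For $t\in\mathcal T$ and $i\in[n]$:

- Machine 1 holds $\alpha_{ti}\in Q_t$, $p_{ti}\in[0,1]^k$, and a set $I_1\subseteq[M]$.
- Machine 2 holds $\beta_{ti}\in Q_t$, $q_{ti}\in[0,1]^k$, $\tau_t\in[-1,4n+1]^k$, and a set $I_2\subseteq[M]$.

Define

$$p_{t0}=-\sum_{i=1}^n\alpha_{ti}p_{ti},\qquad q_{t0}=-\tau_t-\sum_{i=1}^n\beta_{ti}q_{ti},\qquad Y_t=\sum_{i=1}^n(\alpha_{ti}q_{ti}+\beta_{ti}p_{ti}).$$

Then $\|p_{t0}\|,\|q_{t0}\|\le P$ and $Y_t\in[0,4n]^k$. The training nodes are as follows.

| Node | Machine | Splines of its hubs | Label |
|---|---|---|---|
| saddle | 2 | $\lVert u\rVert^2/\sqrt2$ | $1/\sqrt2$ |
| lock 0 | 2 | $\chi_{[M]}/100$ | $1/100$ |
| lock $j=1,2$ | $j$ | $\chi_{[M]\setminus I_j}/100$ | $0$ |
| clock | 2 | $\varepsilon^2(1+s)^2/2$ | $\varepsilon$ |
| boundary $i\in[n]$ | 2 | $\mathrm{tab}[\alpha_{\cdot i},p_{\cdot i}]$ and $\mathrm{tab}[\beta_{\cdot i},q_{\cdot i}]$ | $0$ |
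| correction 1 | 1 | $\mathrm{tab}[1,p_{\cdot0}]$ | $0$ |
| correction 2 | 2 | $\mathrm{tab}[1,q_{\cdot0}]$ | $0$ |

Each tree lies on the machine of its training node, except that the first tree of each boundary node lies on machine 1. There are thus $n$ cut edges. The only boundary messages that matter are the layer-two activations of these $n$ hubs and their errors. We remove a term $\chi_m$ from a lock by setting its features to zero, so the graph and the labels are the same for all data.

### C. Gradient Descent on the Hard Instances

Write $R=R_1+R_2+R_3$, where $R_1$ comes from the saddle and the locks, $R_2$ from the clock, and $R_3$ from the remaining nodes. On $\Omega$ we have $R_1=U_G(u/\bar w_0)$, where

$$U_G(u)=\tfrac14(G\|u\|^2-1)^2+\tfrac12\,10^{-4}\Big[(G\chi_{[M]}-1)^2+G^2\chi_{[M]\setminus I_1}^2+G^2\chi_{[M]\setminus I_2}^2\Big].$$

Let $U=U_1$ and $F(u)=u-\eta\nabla U(u)$.

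**Lemma 1 (Regularity).** *On the ball $\|u\|\le1.1$, at most one $\chi_m(u)$ is nonzero, $-I\preceq\nabla^2U\preceq2.9I$, and $F$ is $\lambda$-Lipschitz. On $\Omega$:*

1. *$\|\nabla_uR_1-\nabla U(u)\|=O(\|u\|/D)$;*
2. *$R_3$, its gradient and its Hessian have norm at most $\varepsilon^4$;*
3. *$\|\nabla R\|=O(1)$ and $-(1+\varepsilon)I\preceq\nabla^2R\preceq3I$;*
4. *the bounds in Assumption 2 hold with a polynomial $\Gamma$.*

*Proof.* If $\chi_m(u)\ne0$, then $\langle v_m,u\rangle>0.8$. Two such indices would give $1.6<1.1\sqrt{2.1}$, which is false. The quartic term of $U$ has Hessian $(\|u\|^2-1)I+2uu^\top$, with eigenvalues in $[\|u\|^2-1,\,2.63]$. Each of the three lock terms has gradient at most $0.002$ and Hessian at most $0.08$ in norm. These derivatives vanish unless $\|u\|\ge0.8$, where $\|u\|^2-1\ge-0.36$. This gives the Hessian bounds for $U$, and the Lipschitz bound follows from $\eta\le1/3$.

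As a polynomial in $G$, the function $U_G$ has coefficients whose gradients are $O(1)$-Lipschitz and vanish at $u=0$. Since $G$ and $\bar w_0$ are $1+O(1/D)$, item 1 follows. Likewise, the $uu$ block of $\nabla^2R_1$ is $\nabla^2U(u/\bar w_0)+O(1/D)$, and its other blocks are $O(1/D)$. The first two derivatives of $R_2$ are $O(\varepsilon^3)$.

By (3) and (4), the outputs that enter $R_3$ and their first two derivatives are at most $\kappa$ times a polynomial independent of $\kappa,\vartheta,D$. This gives item 2, and then item 3. Finally, every message and partial gradient is polynomially bounded and polynomially Lipschitz in the numbers received, because $\rho$ and $\rho'$ are Lipschitz. This gives item 4. ∎

Call $\mathcal H$ *on time at $t$* if

$$\|u\|\le1.01,\qquad|s/\nu-t|\le\frac t{8KT},\qquad\max(|w_0-D|,|h_2-D|,|h_3-D|)\le\frac t{2T}.$$

For $t\le T$, the ball of radius $0.04$ around such a point lies in $\Omega$. The initial point is on time at $0$.

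**Lemma 2 (Clock).** *Let $\mathcal H$ be on time at $t<T$.*

1. *A gradient step leads to a point that is on time at $t+1$, even if $\nabla R_3$ is replaced by any vector of norm at most $2\varepsilon^4$.*
2. *If $t\notin\mathcal T$, all table hubs have zero activation near $\mathcal H$.*
3. *If $t\in\mathcal T$, then $\nabla_uR_3=\kappa^2(1+O(1/D))(Y_t-\tau_t)+O(\varepsilon^4\|u\|)$.*

*Proof.* The coefficients $w_0,h_2,h_3$ each move by at most $\varepsilon$. Since $|s|\le\varepsilon$, we have $\partial_sR_2=-\varepsilon^3(1+O(\varepsilon))$, so $s$ advances by $\nu(1+O(\varepsilon))$. With $r=\|u\|$,

$$\|F(u)\|\le r+\eta r(1-r^2)+0.006\eta\le1.01-0.01\eta,$$

because the middle expression increases on $[0,1.01]$. The remaining terms in the update of $u$ are $O(\eta\varepsilon^4)$. This proves item 1.

For large $D$ we have $|s/(\nu\bar w_0)-t|<1/(2K)$, which gives item 2. If $t\in\mathcal T$ and $u'=u/\bar w_0$ is near zero, then

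$$R_3=\frac{\kappa^2G^2}2\Big[\sum_{i=1}^n\big(\alpha_{ti}+\beta_{ti}+\langle p_{ti}+q_{ti},u'\rangle\big)^2+(1+\langle p_{t0},u'\rangle)^2+(1+\langle q_{t0},u'\rangle)^2\Big].$$

Its $u$-gradient at $u=0$ is $\kappa^2G^2\bar w_0^{-1}(Y_t-\tau_t)$. The Hessian bound for $R_3$ gives item 3. ∎

By Lemmas 1 and 2, all these problems belong to $\mathcal P$.

**The family.** If $m\in I_1\cap I_2$ and $r\in[0,1]$, then $F(rv_m)=F_0(r)v_m$. The function $F_0$ does not depend on the data. It satisfies $F_0(0)=0$ and $F_0(r)\ge r+\eta r(1-r^2)$, since only lock 0 acts on this ray and it pushes outward.

Put $r_T=1-10^{-4}$. Using continuity, choose $r_t\in(0,r_{t+1}]$ with $F_0(r_t)=r_{t+1}$ for $t=T-1,\dots,0$. We claim that

$$\tfrac12\le\lambda^{T-t}r_t\le10^8.\tag{5}$$

The lower bound holds because $F_0$ is $\lambda$-Lipschitz. For the upper bound, note that $r_{t+1}\ge\lambda r_t(1-\eta r_t^2)\ge\lambda r_te^{-2\eta r_t^2}$, and

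$$\sum_{t<T}\eta r_t^2\le\sum_{t<T}\frac{r_{t+1}-r_t}{1-r_t}\le\sum_{t<T}\ln\frac{1-r_t}{1-r_{t+1}}\le\ln10^4 .$$

Let $T_0$ be the largest integer with $\lambda^{T_0-T}\le\varepsilon$. For large $C$, condition (2) puts every active step before $T_0$. Let $r_*=r_{T_0}\le10^8\varepsilon$. For $t\in\mathcal T$ define

$$g_t=\eta\kappa^2\lambda^{T_0-1-t}/r_*,\qquad z_t=g_t(\tau_t-Y_t),$$

and set $z_t=0$ for the other steps. By (2) and (5), for large $C$,

$$nZ2^{b_t}\le g_t\le\lambda^T.\tag{6}$$

The family $\mathcal F(b)$ consists of the data for which, for some $m$,

$$I_1\cap I_2=\{m\},\qquad\sum_t\|z_t\|\le Z,\qquad\Big\|\sum_tz_t-v_m\Big\|\le\gamma.\tag{7}$$

**Lemma 3 (Full Communication Succeeds).** *Under (7), $R(\mathcal H_T)\le10^{-7}$. This remains true if the gradient at each step $t$ is perturbed by at most $\varepsilon^5(\|u_t\|+\lambda^{-T})$.*

*Proof.* By Lemma 2 all iterates are on time. Put $d_t=r_*\lambda^{t+1-T_0}z_t$, which equals $\eta\kappa^2(\tau_t-Y_t)$ at active steps. Lemmas 1 and 2 give

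$$\|u_{t+1}-F(u_t)-d_t\|\le\varepsilon\big(\|u_t\|+\|d_t\|+\lambda^{-T}\big).\tag{8}$$

For $t\le T_0$ write $u_t=r_*\lambda^{t-T_0}\bar u_t$, so that $\bar u_0=0$. If $\|\bar u_t\|\le2Z$, then $\|u_t\|\le\sqrt\varepsilon$ and $F(u_t)=\lambda u_t-\eta\|u_t\|^2u_t$. Dividing (8) by $r_*\lambda^{t+1-T_0}\ge\lambda^{-T}/2$ yields

$$\|\bar u_{t+1}-\bar u_t-z_t\|\le\varepsilon(2\|\bar u_t\|+\|z_t\|+2)\le6\varepsilon Z.$$

Since $6\varepsilon ZT\le\gamma$, induction shows that $\bar u_t$ stays within $\gamma$ of $\sum_{t'<t}z_{t'}$, and hence has norm at most $2Z$. In particular, $\|u_{T_0}-r_*v_m\|\le2\gamma r_*$.

For $t\ge T_0$ put $\Delta_t=\lambda^{T-t}\|u_t-r_tv_m\|$. By (5), $\Delta_{T_0}\le2\cdot10^{-5}$. Now $d_t=0$ and $F$ is $\lambda$-Lipschitz, so (5) and (8) give

$$\Delta_{t+1}\le\Delta_t+\varepsilon(\Delta_t+10^8+1).$$

For small $\varepsilon$ we obtain $\Delta_T\le10^{-4}$, and so $\|u_T-v_m\|\le2\cdot10^{-4}$. Both $U$ and $\nabla U$ vanish at $v_m$, so $U(u_T)\le6\cdot10^{-8}$. Finally, $R(\mathcal H_T)=U(u_T)+O(\varepsilon^2)$. ∎

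### D. Proof of Proposition 2

We need two more lemmas. The first shows that every model with low risk reveals $m$, including models far from the trajectory. Let $\pi_j(w)$ be the function $\tilde f$ associated with the spline $\chi_j/100$. The *index* of $\mathcal H$ is the smallest $j$ that maximizes $\pi_j(w)$. Computing it requires no private data.

**Lemma 4 (Lock).** *If $I_1\cap I_2=\{m\}$, then every $\mathcal H\in\mathbb R^d$ with $R(\mathcal H)\le2\cdot10^{-6}$ has index $m$.*

*Proof.* Each $\pi_j$ is a positive multiple of a second difference of the convex function $\rho$, so $\pi_j\ge0$ everywhere. For any real $a$, the function $x\mapsto|\rho(ax)|$ is nondecreasing and concave on $[0,\infty)$ and vanishes at zero. The function $\Psi(x)=100\,|\rho(\bar h_3\rho(\bar h_2x))|$ is a multiple of a composition of two such functions. It is therefore nondecreasing and subadditive.

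Let $f_0=\sum_j\pi_j$, and let $f_i=\sum_{j\notin I_i}\pi_j$ for $i=1,2$. Every residual is at most $1/500$ in absolute value. By (4), $\Psi(f_0)\ge4/5$ and $\Psi(f_1),\Psi(f_2)\le1/5$. Since $f_0\le\pi_m+f_1+f_2$, we get $\Psi(\pi_m)\ge2/5$. For $j\ne m$ we have $\pi_j\le\max(f_1,f_2)$, so $\Psi(\pi_j)\le1/5$. Hence $\pi_j<\pi_m$. ∎

The second lemma shows that a short protocol cannot detect the sum of the vectors $z_t$. We use the Fejér density

$$\varphi_a(x)=a\Big(\frac{\sin\pi ax}{\pi ax}\Big)^2.$$

Its Fourier transform is $(1-|\xi|/a)_+$, and it has mass at most $1/(ay)$ outside $[-y,y]$.

Let $t_1$ be the first active step, and put $\Xi=100k^{3/2}/\gamma$. For $v\in\mathbb R^k$, define a distribution $\mathcal D_v$ as follows. Draw all $\alpha_{ti},\beta_{ti},p_{ti},q_{ti}$ with $i\in[n]$ independently and uniformly. Independently draw vectors $\omega_t\in\mathbb R^k$ for $t\in\mathcal T$, with independent coordinates of density $\varphi_\Xi$ if $t=t_1$ and $\varphi_\sigma$ otherwise. Set

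$$z_{t_1}=v+\omega_{t_1}-\sum_{t\ne t_1}\omega_t,\qquad z_t=\omega_t\ \ (t\ne t_1),\qquad\tau_t=Y_t+z_t/g_t.$$

With probability at least $0.98$, we have $\|\omega_{t_1}\|\le\gamma$ and $\|\omega_t\|\le100Tk^{3/2}/\sigma$ for all other $t$. For $v=v_m$, this event implies both inequalities in (7). By (6) it also implies that $\tau$ is *in range*, meaning that every $\tau_t\in[-1,4n+1]^k$.

On data outside $\mathcal F(b)$, we stop a protocol when it reaches its cost and let its output be arbitrary.

**Lemma 5 (Indistinguishability).** *Fix $I_1,I_2,m$ and a protocol of cost $B\le2n\sum_tb_t-C|\mathcal T|\eta T\log nT$. Let $\mathcal E$ be the event that $\tau$ is in range and the output has index $m$. Then $|\mathbb P_{\mathcal D_{v_m}}(\mathcal E)-\mathbb P_{\mathcal D_0}(\mathcal E)|\le0.02$.*

*Proof.* Put $W=(g_tY_t)_{t\in\mathcal T}$ and $x=(g_t\tau_t)_{t\in\mathcal T}$, so that $x=W+z$. The in-range values of $x$ form a box $\mathcal X$. By (6), $\log\mathrm{vol}(\mathcal X)=O(k|\mathcal T|\eta T)$. Let $A_x\in[0,1]$ be the probability of $\mathcal E$ given $x$ and $(\alpha,p,\beta,q)$. Let $\mu$ be the density of $z$ under $\mathcal D_{v_m}$ minus its density under $\mathcal D_0$. The difference to be bounded is

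$$\int_{\mathcal X}\mathbb E\big[A_x\,\mu(x-W)\big]\,dx,\tag{9}$$

where the expectation is over $(\alpha,p,\beta,q)$.

*Low frequencies.* Let $V_1=2\varphi_{4\sigma}-\varphi_{2\sigma}$ and $V=V_1^{\otimes k}$. Then $0\le\widehat V\le1$, and $\widehat V=1$ on $[-2\sigma,2\sigma]^k$. Also $\|V_1\|_1\le3$ and $\|V_1'\|_1=O(\sigma)$. Let $\mu^{\rm lo}$ be the convolution of $\mu$ with $V$ in the block $t_1$. For small $c_0$,

$$\|\mu^{\rm lo}\|_1\le\|V(\cdot-v_m)-V\|_1=O(3^k\sqrt k\,\sigma)\le0.01.$$

So $\mu^{\rm lo}$ contributes at most $0.01$ to (9).

*High frequencies.* Let $\mu^{\rm hi}=\mu-\mu^{\rm lo}$. Its Fourier transform is bounded by $2$. We have

$$\langle\xi,z\rangle=\langle\xi_{t_1},v+\omega_{t_1}\rangle+\sum_{t\ne t_1}\langle\xi_t-\xi_{t_1},\omega_t\rangle .$$

The transform therefore vanishes unless $\|\xi_{t_1}\|_\infty\le\Xi$ and $\|\xi_t-\xi_{t_1}\|_\infty\le\sigma$ for all $t$. This set has volume at most $(2\Xi)^k$. The transform also vanishes unless $\|\xi_{t_1}\|_\infty>2\sigma$. So wherever it is nonzero, some coordinate $l$ satisfies $|\xi_{t,l}|\ge\sigma$ for *every* active $t$.

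Fix such a $\xi$. Regard $e^{-2\pi i\langle\xi,W\rangle}$ as the kernel of an operator between the $L^2$ spaces of $(\alpha,p)$ and $(\beta,q)$. It is a tensor product with $2n$ factors for each active $t$. Up to transposition, each factor has kernel $e^{-2\pi ig_t\alpha\langle\xi_t,q\rangle}$ on $Q_t\times[0,1]^k$.

To bound the norm of a factor, take $h:Q_t\to\mathbb C$ and fix all coordinates of $q$ except $q_l$. Then

$$\Big|\mathbb E_\alpha\,h(\alpha)e^{-2\pi ig_t\alpha\langle\xi_t,q\rangle}\Big|=\Big|2^{-b_t}\sum_jh'_je^{-2\pi ij\theta q_l}\Big|,$$

where $|h'_j|=|h(1+j2^{-b_t})|$ and $\theta=g_t2^{-b_t}\xi_{t,l}$. By (6), $|\theta|\ge nZ\sigma\ge2nT$. By Parseval's identity, the mean square over one period in $q_l$ is $2^{-b_t}\mathbb E|h|^2$. The interval $[0,1]$ is covered by $\lceil|\theta|\rceil$ periods of length $1/|\theta|$. So the squared norm of the factor is at most $2^{-b_t}(1+1/(2nT))$. The whole operator has norm at most $2\cdot2^{-n\sum b_t}$.

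For fixed $x$ and fixed randomness, the inputs on which $\mathcal E$ occurs form a union of at most $2^B$ disjoint rectangles. The integral of the kernel over a rectangle is at most the operator norm times the square root of the rectangle's probability. Summing with the Cauchy–Schwarz inequality and averaging over the randomness gives

$$\big|\mathbb E\big[A_xe^{-2\pi i\langle\xi,W\rangle}\big]\big|\le2\cdot2^{B/2-n\sum b_t}.$$

By Fourier inversion, $\mu^{\rm hi}$ contributes at most $4\,\mathrm{vol}(\mathcal X)(2\Xi)^k\,2^{B/2-n\sum b_t}$ to (9). Since $k=O(\log nT)$ and $\eta T\ge\log nT$, this is at most $0.01$ for large $C$. ∎

*Proof of Proposition 2.* We use the following theorem [17], [18]. Suppose two parties hold $I_1,I_2\subseteq[M]$, with the promise $|I_1\cap I_2|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, exchanges $\Omega(M)$ bits.

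By Lemma 3, an accurate protocol satisfies

$$\mathbb P\big[R(\widehat{\mathcal H})\le2\cdot10^{-6}\big]\ge2/3\qquad\text{on every problem in }\mathcal F(b).\tag{10}$$

Suppose that a protocol satisfies (10) and has cost $B$ below the claimed bound. In particular, $B\le2nT^2$. Let $I_1\cap I_2=\{m\}$. By Lemma 4, the event $\mathcal E$ has probability at least $0.98\cdot2/3$ under $\mathcal D_{v_m}$. By Lemma 5, it has probability above $0.6$ under $\mathcal D_0$.

The distribution $\mathcal D_0$ does not depend on $m$. Two parties holding only $I_1$ and $I_2$ can therefore sample it with public coins, run the protocol if $\tau$ is in range, and check whether the index of the output lies in both sets. Two independent trials find the common element, when there is one, with probability above $0.8$. The parties never report an intersection of disjoint sets. This solves the disjointness problem with $4nT^2+O(\log M)$ bits, which is impossible when $M$ is a sufficiently large power of $nT$. ∎

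### E. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Fix $t$ and let $b_t=\lfloor(T-t)\Lambda-C\log nT\rfloor$. If $b_t\le0$, there is nothing to prove. Otherwise, take the profile whose only active step is $t$. We turn the scheme into a protocol for $\mathcal F(b)$.

At an inactive step with an on-time iterate, all boundary messages are zero by Lemma 2. They are decoded as zero, so the step is exact. It follows that the iterate at time $t$ has $u=0$ and does not depend on the private data. Both machines can compute it without communication.

At step $t$ the machines exchange the $B_t$ bits of the scheme. All decoded values are $O(\kappa n^2T^2)$. For small $\kappa$, each machine's part of the computed gradient of $R_3$ therefore has norm at most $\varepsilon^4$. The machines exchange these parts, rounded toward zero to within $\varepsilon\lambda^{-T}$ in norm. This takes $O(T\log nT)$ bits.

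By Lemma 2, both the scheme and the simulation stay on time, and all their later steps are exact gradient steps on $R_1+R_2$. Each such step can be simulated with two bits. Indeed, at most one $\chi_j(u/\bar w_0)$ is nonzero, and the machines only need to announce whether $j\in I_1$ and whether $j\in I_2$.

By Lemma 1, each later step is $(\lambda+\eta\varepsilon)$-Lipschitz on $\Omega$. The final iterates of the scheme and the simulation, and their risks, thus differ by $O(\varepsilon)$. The scheme has final risk at most $1.6\cdot10^{-6}$ with probability at least $2/3$, so the simulation satisfies (10). Its cost is $B_t+O(T\log nT)$. The proof of Proposition 2 now gives $B_t\ge2nb_t-O(T\log nT)$. ∎

*Proof of Proposition 4.* Consider an on-time iterate at an active step. If $u$ were zero, the activation sent on edge $i$ would be $\kappa\bar h_2\bar w_0^2\alpha_{ti}$, and the returned error would be $\kappa\bar h_3G(\alpha_{ti}+\beta_{ti})$. Round the actual messages to the nearest points of the grids

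$$\kappa\bar h_2\bar w_0^2\,Q_t\qquad\text{and}\qquad\kappa\bar h_3G\,(Q_t+Q_t).$$

Both machines know these grids, which have $2^{b_t}$ and $2^{b_t+1}-1$ points.

Each activation is within $O(\kappa P\|u\|)$ of its value at $u=0$, which is a grid point. Rounding therefore moves it by $O(\kappa P\|u\|)$. The same then holds for each returned error. For small $\kappa$, the computed gradient changes by at most $\varepsilon^5\|u\|$. At inactive steps the boundary messages are zero and are not sent.

Finally, round each partial gradient to within $\varepsilon^5\lambda^{-T}/2$ in norm, which takes $O(\eta T\log nT)$ bits per step. Lemma 2 keeps the iterates on time by induction, and Lemma 3 bounds the final risk by $10^{-7}$. ∎
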